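# THE LOCAL CONDITION NUMBER OF MATRIX COMPLETION DOWN TO THE DEGREES OF FREEDOM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a solution, iterative hard thresholding (IHT) for matrix completion converges at rate $1-\sigma^2$ and its Nesterov variant at rate $1-\sigma$, where $\sigma$ is a singular value determined by the matrix and the sampling pattern. We find the order of $\sigma$ for a random $m\times n$ matrix of rank $r$ with $s$ random observed entries. Let $d=r(m+n-r)$ be the number of degrees of freedom. For bounded aspect ratio and $n^{\gamma}\le r\le cn$, we prove that
$$\sigma\asymp\frac{\sqrt s-\sqrt{d-1}}{\sqrt{mn}}$$
with probability close to one, for each $s\ge d$, including $s=d$. For $\log n\ll r\le cn$ the law holds up to a factor $n^{o(1)}$. Thus matrix completion is polynomially conditioned without a single redundant observation. We deduce the orders of the local iteration counts of both algorithms and of the sensitivity to small noise. The proof rests on a delocalization theorem for tangent matrices that nearly vanish on the observed entries.

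***Index Terms*—** Matrix completion, iterative hard thresholding, acceleration, smallest singular value, delocalization.

## 1. INTRODUCTION

In matrix completion, a matrix $M\in\mathbb R^{m\times n}$ of rank $r$ is to be recovered from its entries on a set $\mathcal S$ of size $s$ [1]. A common formulation is
$$\min_X\ \tfrac12\|X_{\mathcal S}-M_{\mathcal S}\|_F^2\quad\text{s.t.}\quad\operatorname{rank}(X)\le r,\tag{1}$$
and IHT is projected gradient descent for this problem [2]. Chunikhina, Raich and Nguyen [3] expressed the local rate of unit-step IHT as $1-\sigma^2$. Vu and Raich [4] improved it to $1-\sigma$ with momentum. Both results assume $\sigma>0$ and leave its size undetermined, so neither says how many iterations a given number of observations will cost.

The size of $\sigma$ is understood when observations are plentiful. For incoherent matrices, $\sigma^2$ is of order $s/(mn)$ once $s$ exceeds a multiple of $d\log m$ [1, 5]. Recent recovery guarantees for convex and non-convex methods [6, 7] also work at or above this sample size. At proportional rank, Vu, Chunikhina and Raich [8] derived a formula for the rate from a limiting spectral distribution. It degenerates to the rate one when $s=(1+o(1))d$.

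A second line of work treats identifiability through rigidity theory [9, 10]. Thresholds for random patterns have been found for tensors of fixed rank [11]. For Euclidean rigidity in growing dimension, they have been located within a factor $1+o(1)$ in dimension $o(\sqrt n)$ [12], and within a constant factor in general [13]. Such results say that a determinant is a nonzero polynomial. They are compatible with an exponentially small singular value, and hence with exponentially slow convergence.

This paper determines the order of $\sigma$ over the whole range $s\ge d$. We make three contributions: (i) upper and lower bounds on $\sigma$ that match at polynomial ranks and resolve the effect of each observation beyond $d$, (ii) a delocalization theorem for nearly unobserved tangent directions, and (iii) the resulting laws for local iteration counts and noise amplification.

## 2. PRELIMINARIES

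Throughout, $m\ge n$, $N=mn$ and $d=r(m+n-r)$. The spectral norm is $\|\cdot\|$. For a set $E$ of positions, $X_E$ agrees with $X$ on $E$ and vanishes elsewhere. For a set $J$ of indices, $B_J$ is the submatrix of $B$ with rows in $J$.

**Definition 1.** *Let the columns of $U_2$ and $V_2$ be orthonormal bases of the left and right null spaces of $M$. The tangent space at $M$ is $T=\{\Delta:U_2^T\Delta V_2=0\}$. It has dimension $d$, and $\mathcal P_T$ is the orthogonal projection onto it.*

**Definition 2.** *The local Hessian is the operator $H\Delta=\mathcal P_T(\Delta_{\mathcal S})$ on $T$, and*
$$\sigma^2=\lambda_{\min}(H)=\min_{\Delta\in T,\ \|\Delta\|_F=1}\|\Delta_{\mathcal S}\|_F^2.$$

This is the quantity $\sigma_{\min}(S_c(V_2\otimes U_2))$ of [4], where $S_c$ selects the unobserved positions. Indeed, both are the sine of the smallest angle between $T$ and the matrices supported on $\mathcal S^c$. If $s<d$, then $\sigma=0$.

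**Definition 3.** *In the random model, $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$ have independent standard normal entries. The matrix $M$ is any matrix whose column and row spaces are the column spaces of $A$ and $B$. The set $\mathcal S$ is uniform among sets of $s$ positions and independent of $(A,B)$.*

This covers the product $M=AB^T$ used in the experiment of [4]. It also covers the random orthogonal model of [1], with arbitrary nonzero singular values.

## 3. BACKGROUND

### 3.1. Local rates of plain and accelerated IHT

Let $\mathcal P_r$ be a best rank-$r$ approximation. Algorithm 1 is the accelerated method of [4]. For $\beta=0$ it is unit-step IHT.

> **Algorithm 1** NAG-IHT
>
> 1. Choose $X^{(0)}=Y^{(0)}$ agreeing with $M$ on $\mathcal S$.
> 2. For $k=1,2,\dots$, set $X^{(k)}=\mathcal P_r(Y^{(k-1)})$ and
>
>    $Y^{(k)}=\big[X^{(k)}+\beta(X^{(k)}-X^{(k-1)})\big]_{\mathcal S^c}+M_{\mathcal S}$.

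In the next two statements, a rate is the worst-case asymptotic contraction factor per iteration.

**Theorem 1.** *(From [3, 8]) If $\sigma>0$ and $\beta=0$, Algorithm 1 converges locally to $M$ at rate $1-\sigma^2$. It suffices that $\|Y^{(0)}-M\|_F<\sigma^2\sigma_r(M)/10$, where $\sigma_r(M)$ is the least nonzero singular value of $M$.*

**Theorem 2.** *(From [4]) If $\sigma>0$ and $\beta=(1-\sigma)/(1+\sigma)$, Algorithm 1 converges locally to $M$ at rate $1-\sigma$. No constant $\beta$ gives a better rate.*

### 3.2. Independent entries versus sampled entries

For an $s\times d$ matrix with independent, centered, subgaussian entries of variance one, Rudelson and Vershynin [14] bounded the least singular value below by a multiple of $\sqrt s-\sqrt{d-1}$. They proved a matching upper bound in the square case [15]. They also established *no-gaps delocalization* of eigenvectors: every set containing a fixed fraction of the coordinates carries a non-negligible part of the norm [16].

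These arguments do not apply directly here. At $s=d$, the sampling map on $T$ is a $d\times d$ matrix built from only $O(d)$ Gaussian variables and $d$ random positions. Moreover, $T$ contains matrices supported on one row. A random observation therefore has no uniform anti-concentration property on $T$.

## 4. THE ORDER OF THE LOCAL CONDITION NUMBER

We fix a bound $\kappa\ge1$ on the aspect ratio and consider
$$n\le m\le\kappa n,\qquad C_0\log n\le r\le cn.\tag{2}$$
Put
$$\Lambda=\exp\Big(\frac{\log n}{\log(r/\log n)}\Big).$$
If $r\ge n^\gamma$ for a fixed $\gamma>0$, then $\Lambda$ is bounded. If $r/\log n\to\infty$, then $\Lambda=n^{o(1)}$. Throughout (2), $\Lambda\le n$.

### 4.1. Main result

**Theorem 3.** *There are $C_0,C$ depending only on $\kappa$ with the following property. For every $\eta>0$ there are $K,c,n_0>0$ such that, in the random model with (2), $n\ge n_0$ and $d\le s\le N$, with probability at least $1-\eta$ both ratios*
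$$\sigma\Big/\frac{\sqrt s-\sqrt{d-1}}{\sqrt N}\qquad\text{and}\qquad\operatorname{tr}(H^{-1})\Big/\frac{Nd}{s-d+1}$$
*lie between $(K\Lambda^C)^{-1}$ and $K\Lambda^C$.*

At polynomial ranks, then, random entries condition the problem as well as independent Gaussian measurements of variance $1/N$, up to constants. A logarithmic lower bound on $r$ is necessary. If $r\le\frac14\log n$ and $s=d$, some row is unobserved with high probability, and $\sigma=0$.

### 4.2. Delocalization of nearly unobserved directions

Although anti-concentration fails on $T$, it holds in every direction that can make $\sigma$ small.

**Theorem 4.** *There are $C_0,C$ depending only on $\kappa$ such that, for every $\nu\in(0,1)$, the following holds for some $c>0$. Assume (2), and let $s=d-1$ and $\tau=c\Lambda^{-C}$. With probability $1-o(1)$, every $\Delta\in T$ with*
$$\|\Delta\|_F=\sqrt N,\qquad\|\Delta_{\mathcal S}\|_F\le\tau\sqrt d$$
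*has at most $\nu N$ entries of modulus at most $\tau$.*

The proof uses the two sources of randomness in turn. The Gaussian factors force any tangent matrix with many small entries to be close to a family with substantially fewer than $d$ parameters. For that family, $\mathcal S$ is an oversampled set, and a counting argument shows that nearly all entries must be small. Expansion of $\mathcal S$ excludes this last possibility.

Several ingredients have precedents. The separation of concentrated from spread vectors follows [14, 16]. Counting parameters outside a large rigid part is an idea of Peled and Peleg [12]. Sign-pattern counting was applied to low-rank prediction in [17], and we use Vapnik–Chervonenkis double sampling with a large second sample, as in [18]. To add observations beyond $d$, we use the barrier method of [19] in the randomized form of [20]. Full proofs are in Appendices A–C.

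## 5. CONSEQUENCES FOR IHT

By Theorems 1 and 2, the asymptotic numbers of iterations per digit of accuracy are of order $\sigma^{-2}$ and $\sigma^{-1}$. Theorem 3 evaluates both.

**Corollary 1.** *In the setting of Theorem 3, let $r\ge n^\gamma$. With probability at least $1-\eta$, and up to constants depending on $\kappa,\gamma,\eta$, these numbers are*
$$\frac{mn\,s}{(s-d+1)^2}\ \text{ for IHT},\qquad\frac{\sqrt{mn\,s}}{s-d+1}\ \text{ for optimally tuned NAG-IHT}.$$

For square matrices this gives the following orders.

| Surplus $s-d$ | IHT | NAG-IHT |
|---|---|---|
| $0$ | $rn^3$ | $r^{1/2}n^{3/2}$ |
| $\sqrt d$ | $n^2$ | $n$ |
| $\varepsilon d$, with $1/d\le\varepsilon\le1$ | $\varepsilon^{-2}n/r$ | $\varepsilon^{-1}\sqrt{n/r}$ |

Even at $s=d$, the convergence radius in Theorem 1 is of order $\sigma_r(M)/(Nd)$.

Theorem 3 also describes the first-order effect of noise, a topic left open in [4]. Suppose that $\sigma>0$ and the data are $(M+Z)_{\mathcal S}$. By the implicit function theorem on the manifold of rank-$r$ matrices, as $Z\to0$ problem (1) has a local minimizer
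$$\widehat M=M+H^{-1}\mathcal P_T(Z_{\mathcal S})+O(\|Z\|_F^2).$$
The linear term has operator norm $1/\sigma$. For uncorrelated centered noise of variance $\varsigma^2$, its mean square is $\varsigma^2\operatorname{tr}(H^{-1})$. In the setting of Corollary 1, this is of order $\varsigma^2d/(s-d+1)$ per entry.

## 6. CONCLUSION AND FUTURE WORK

We determined the order of the quantity that governs plain and accelerated IHT, from the degrees of freedom up to full observation. The bounds match up to constants at polynomial ranks and lose a factor $\Lambda^C$ at smaller ranks. Removing this factor, treating ranks above $cn$, and finding the limiting distribution of $Nd\sigma^2$ at $s=d$ are natural next steps. Our algorithmic conclusions are local: they do not provide an efficient way to reach the region of convergence.

## 7. REFERENCES

[1] E. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

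[2] P. Jain, R. Meka, and I. Dhillon, "Guaranteed rank minimization via singular value projection," in *NIPS*, 2010.

[3] E. Chunikhina, R. Raich, and T. Nguyen, "Performance analysis for matrix completion via iterative hard-thresholded SVD," in *IEEE SSP Workshop*, 2014.

[4] T. Vu and R. Raich, "Accelerating iterative hard thresholding for low-rank matrix completion via adaptive restart," in *IEEE ICASSP*, 2019.

[5] B. Recht, "A simpler approach to matrix completion," *J. Mach. Learn. Res.*, vol. 12, 2011.

[6] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[7] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048.

[8] T. Vu, E. Chunikhina, and R. Raich, "On asymptotic linear convergence rate of iterative hard thresholding for matrix completion," arXiv:2112.14733.

[9] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

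[10] F. Király, L. Theran, and R. Tomioka, "The algebraic combinatorial approach for low-rank matrix completion," *J. Mach. Learn. Res.*, vol. 16, 2015.

[11] H. Hamaguchi and S. Tanigawa, "Sample complexity of low-rank tensor recovery from uniformly random entries," arXiv:2408.03504.

[12] Y. Peled and N. Peleg, "On the rigidity of random graphs in high-dimensional spaces," arXiv:2412.13127.

[13] M. Krivelevich, A. Lew, and P. Michaeli, "Combinatorial sufficient conditions for graph rigidity and applications to random graphs," arXiv:2602.23713.

[14] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[15] M. Rudelson and R. Vershynin, "The least singular value of a random square matrix is $O(n^{-1/2})$," *C. R. Math.*, vol. 346, 2008.

[16] M. Rudelson and R. Vershynin, "No-gaps delocalization for general random matrices," *Geom. Funct. Anal.*, vol. 26, 2016.

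[17] N. Srebro, N. Alon, and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," in *NIPS*, 2004.

[18] J. Komlós, J. Pach, and G. Woeginger, "Almost tight bounds for $\varepsilon$-nets," *Discrete Comput. Geom.*, vol. 7, 1992.

[19] J. Batson, D. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[20] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Ann. Probab.*, vol. 41, 2013.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[22] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[23] N. Halko, P.-G. Martinsson, and J. Tropp, "Finding structure with randomness," *SIAM Review*, vol. 53, 2011.

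[24] H. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[25] P. Goldberg and M. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

## APPENDIX A. CONCENTRATED MATRICES

We assume (2), with $C_0$ large and $c$ small. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly in $m$ and $r$. The constant $C$ depends only on $\kappa$ and may change between occurrences. Since $\Lambda\ge e$, such constants can be absorbed in $\Lambda^C$. Note that $rm\le d\le2rm$. In Appendices A and B, $s\in\{d-1,d\}$.

Write $a_i,b_j$ for the rows of $A,B$. Every $\Delta\in T$ has the form
$$\Delta=\dot AB^T+A\dot B^T,\qquad\Delta_{ij}=\dot a_i\cdot b_j+a_i\cdot\dot b_j.\tag{3}$$
Replacing $(\dot A,\dot B)$ by $(\dot A+A\Phi,\dot B-B\Phi^T)$ does not change $\Delta$. The *transpose* of a statement exchanges rows with columns, $A$ with $B$, and $m$ with $n$. Let $\mathcal S_i$ be the set of columns observed in row $i$.

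We use the Chernoff and Hoeffding bounds, which also hold for sampling without replacement [21]. We also use two facts about an $l\times k$ standard Gaussian matrix with $l\ge k\ge2$. Its singular values lie within $\sqrt k+u$ of $\sqrt l$, except with probability $2e^{-u^2/2}$ [22]. Its least singular value satisfies [23, Prop. A.3]
$$\mathbb P(\sigma_{\min}\le u)\le\Big(\frac{eu\sqrt l}{l-k+1}\Big)^{l-k+1}.\tag{4}$$

**Lemma 1.** *Let $\theta=1/(8\kappa)$ and $\rho=\sqrt{(\log n)/r}$. There are $\alpha\in(0,\frac12)$ and $K_0\ge1$, depending only on $\kappa$, such that w.h.p. the following statements and their transposes hold.*

- **(P1)** *$(1+2\theta)r\le|\mathcal S_i|\le3\kappa r$ for every $i$.*
- **(P2)** *If $|J|\le\alpha n$, at most $\rho|J|$ rows satisfy $|\mathcal S_i\cap J|>\theta r$.*
- **(P3)** *For every $i$, $\|B_{\mathcal S_i}\|\le K_0\sqrt r$. Also $\sigma_{\min}(B_Z)\ge\sqrt r/K_0$ for every nonempty $Z\subseteq\mathcal S_i$ with $|Z|\le r/2$ or $|Z|\ge(1+\theta)r$.*
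- **(P4)** *The singular values of $B$ lie in $[0.9\sqrt n,2\sqrt n]$, and $\|B_J\|\le0.1\sqrt n$ whenever $|J|\le\alpha n$.*

*Proof.* The mean number of observations in a row or column lies in $[(1+4\theta)r,2\kappa r]$. Chernoff's bound gives (P1).

For (P2) and its transpose, take an admissible set of size $j$ and a set of size $i=\lfloor\rho j\rfloor+1$ on the other side. The mean number of observations between them is at most $2\alpha\kappa ri$. For small $\alpha$, this number reaches $\theta ri$ with probability at most $(2e\alpha\kappa/\theta)^{\theta ri}\le e^{-\theta ri}$. Since $i+j\le2i/\rho$, there are at most $m^{i+j}\le e^{4\rho ri}$ such pairs. For large $C_0$ we have $\rho\le\theta/8$, and the total failure probability is at most $2me^{-\theta r/2}=o(1)$.

For (P3), condition on $\mathcal S$. The upper bound follows from (P1) and Gaussian concentration. By monotonicity, the lower bound need only be checked for $|Z|=\lfloor r/2\rfloor$ and $|Z|=\lceil(1+\theta)r\rceil$. By (4), each such set fails with probability at most $(C/K_0)^{\theta r}$. There are at most $(m+n)2^{3\kappa r}$ sets, so a large $K_0$ suffices.

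Finally, (P4) follows from Gaussian concentration with $u=\sqrt n/20$ and a union bound over at most $(e/\alpha)^{\alpha n}$ sets, for small $\alpha$ and $c$. ∎

The next two lemmas are deterministic consequences of (P1)–(P4). Both use the following peeling process. Start with row and column sets satisfying $|I_0|\le\alpha m$ and $|J_0|\le\alpha n$. Put
$$I_{k+1}=\{i\in I_k:|\mathcal S_i\cap J_k|>\theta r\},$$
and define $J_{k+1}$ by transposition. By (P2), $|I_k|+|J_k|\le\rho^k(m+n)$. Both sets are therefore empty after $O(\log\Lambda)$ steps.

**Lemma 2.** *Let $\delta_0=\alpha\theta/(2\kappa)$. If $W$ is supported on $\mathcal S$, $E\subseteq\mathcal S$ and $|E|\le\delta_0d$, then*
$$\|W\|_F^2\le\Lambda^C\Big(\|W_{\mathcal S\setminus E}\|_F^2+\frac Nd\|\mathcal P_TW\|_F^2\Big).$$

*Proof.* We have $WB=(\mathcal P_TW)B$ and $A^TW=A^T(\mathcal P_TW)$. Both have Frobenius norm at most $2\sqrt m\|\mathcal P_TW\|_F$.

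Let $E_0=E$. Let $E_{k+1}$ consist of the positions of $E_k$ whose row and column each contain more than $\theta r$ positions of $E_k$. If row $i$ contains at most $\theta r$ positions of $E_k$, then (P3) gives
$$\frac{\sqrt r}{K_0}\|(W_{E_k})_i\|\le\|(WB)_i\|+K_0\sqrt r\,\|(W_{\mathcal S\setminus E_k})_i\|.$$
Summing squares over these rows, and likewise over columns, yields
$$\|W_{\mathcal S\setminus E_{k+1}}\|_F^2\le C\Big(\|W_{\mathcal S\setminus E_k}\|_F^2+\frac Nd\|\mathcal P_TW\|_F^2\Big).$$
Let $I_0,J_0$ be the rows and columns containing more than $\theta r$ positions of $E$. Each set has size at most $\delta_0d/(\theta r)\le\alpha n$. By induction, $E_{k+1}\subseteq I_k\times J_k$. Thus $E_k$ is empty after $O(\log\Lambda)$ steps, which proves the claim. ∎

**Lemma 3.** *If $\Delta\in T$ has at most $\alpha^2N$ entries of modulus greater than $u$, then*
$$\|\Delta\|_F/\sqrt N\le\Lambda^C\big(u+\|\Delta_{\mathcal S}\|_F/\sqrt d\big).$$

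*Proof.* Let $E$ be the set of these positions. Let $I_0$ be the rows containing more than $\alpha n$ of them, and $J_0$ the columns containing more than $\alpha m$. Then $|I_0|\le\alpha m$ and $|J_0|\le\alpha n$. Let $I,J$ be the complements. By (P4), $\sigma_{\min}(A_I)\ge0.8\sqrt m$ and $\sigma_{\min}(B_J)\ge0.8\sqrt n$.

Choose (3) so that $B_J^T\dot B_J=0$. The submatrix $\Delta^0$ of $\Delta$ on $I\times J$ is then the orthogonal sum of $X=\dot A_IB_J^T$ and $Y=A_I\dot B_J^T$. Applying (P4) to each row of $X$ gives $\|X_E\|_F\le\|X\|_F/8$. The same holds for $Y$, column by column. Hence
$$\|\Delta^0\|_F\le u\sqrt N+\|\Delta^0\|_F/4.$$
It follows that $\|\dot A_I\|_F^2+\|\dot B_J\|_F^2\le Cu^2n$.

Run the peeling process and put
$$\mathcal E_k=\sum_{i\notin I_k}\|\dot a_i\|^2+\sum_{j\notin J_k}\|\dot b_j\|^2.$$
For $i\in I_k\setminus I_{k+1}$, (P1) gives $|\mathcal S_i\setminus J_k|\ge(1+\theta)r$. By (P3) and (3),
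$$\frac r{K_0^2}\|\dot a_i\|^2\le2\sum_{j\in\mathcal S_i\setminus J_k}\big(\Delta_{ij}^2+(a_i\cdot\dot b_j)^2\big).$$
Sum over $i$. By the transpose of (P3), the terms $(a_i\cdot\dot b_j)^2$ total at most $K_0^2r\mathcal E_k$. Treating columns in the same way gives
$$\mathcal E_{k+1}\le C\big(\mathcal E_k+\|\Delta_{\mathcal S}\|_F^2/r\big).$$
After $O(\log\Lambda)$ steps we obtain
$$\|\dot A\|_F^2+\|\dot B\|_F^2\le\Lambda^C\big(u^2n+\|\Delta_{\mathcal S}\|_F^2/r\big).$$
The claim follows from (3) and (P4). ∎

## APPENDIX B. PROOF OF THEOREM 4

Let $\varepsilon,\delta\in(0,\frac12)$ be constants, to be chosen later. Put
$$t=\lceil\varepsilon r\rceil,\qquad\ell=\lceil r/(\varepsilon\delta)\rceil.$$
Fix partitions of the rows and of the columns into *blocks* of size between $\ell$ and $2\ell$. A *piece* is a subset of a block with at least $\delta\ell$ elements.

Given (3), call a column piece $Z$ *$\tau$-degenerate* if
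$$\|\dot B_Z-B_Z\Phi-\Psi\|_F\le\tau\sqrt{|Z|}\tag{5}$$
for some $\Phi\in\mathbb R^{r\times r}$ and some $\Psi$ of rank at most $t$. Row pieces are treated by transposition.

Let $\Pi_Z$ project $\mathbb R^Z$ onto the orthogonal complement of the columns of $B_Z$. For a matrix $G$ with singular values $s_1\ge s_2\ge\cdots$, let $\operatorname{tail}(G)=(\sum_{k>t}s_k^2)^{1/2}$. This is the Frobenius distance from $G$ to the matrices of rank at most $t$. Thus $Z$ is $\tau$-degenerate exactly when $\operatorname{tail}(\Pi_Z\dot B_Z)\le\tau\sqrt{|Z|}$.

### B.1. Small entries lie on degenerate pieces

**Lemma 4.** *There are $K\ge2$ and $c_2>0$, depending on $\kappa,\varepsilon,\delta$, with the following property. If $R\ge2$ and $r\log R\le c_2n$, then w.h.p. the statement below and its transpose hold.*

*For every column block $Q$, every $\tau>0$, and every representation (3) with $\|\dot B_Q\|_F\le R\tau\sqrt\ell$, at most $\delta m$ rows $i$ admit a piece $Z\subseteq Q$ that is not $\tau$-degenerate and satisfies $|\Delta_{ij}|\le\tau/K$ for all $j\in Z$.*

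*Proof.* We first show that, for a standard Gaussian vector $a$ and a fixed $G$ with $\operatorname{tail}(G)>0$,
$$\mathbb P\big(\|Ga\|\le u\operatorname{tail}(G)\big)\le(2u)^t.\tag{6}$$
Normalize $\operatorname{tail}(G)=1$. By monotonicity of the singular values, the sum of $s_k^2$ over each residue class modulo $t$ is at least $1/t$. Therefore
$$\mathbb Ee^{-\lambda\|Ga\|^2}=\prod_k(1+2\lambda s_k^2)^{-1/2}\le(1+2\lambda/t)^{-t/2}.$$
Markov's inequality with $\lambda=t/(2u^2)$ gives (6).

By scaling, take $\tau=1$. Condition on $B$ and fix $Q$. The Frobenius ball of radius $R\sqrt\ell$ in $\mathbb R^{Q\times r}$ has a net of mesh $\sqrt{\delta\ell/8}/K$ with at most $(1+2RK\sqrt{8/\delta})^{2\ell r}$ points.

Suppose that the statement fails for $Q$ and that $\|A\|\le2\sqrt m$. Let $Y$ be a nearest net point to $\dot B_Q$. Then
$$\sum_i\|(Y-\dot B_Q)a_i\|^2\le\frac{\delta m\ell}{2K^2}.$$
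So at least $\delta m/2$ of the offending rows satisfy $\|(Y-\dot B_Q)a_i\|\le\sqrt\ell/K$.

Take such a row and its piece $Z$. Since $\Pi_ZB_Z=0$, (3) gives $\|\Pi_Z\dot B_Za_i\|\le\sqrt{|Z|}/K$. Using $|Z|\ge\delta\ell$ and the non-degeneracy of $Z$, we obtain
$$\|\Pi_ZY_Za_i\|\le\frac{2\sqrt{|Z|}}{K\sqrt\delta},\qquad\operatorname{tail}(\Pi_ZY_Z)\ge\frac{\sqrt{|Z|}}2.\tag{7}$$

For fixed $Y$, the events that (7) holds for some piece $Z$ are independent over $i$. By (6), each has probability at most $4^\ell(8/(K\sqrt\delta))^t$. For large $K$, this is at most $e^{-r}$. A union bound over blocks, net points and sets of rows bounds the failure probability by
$$n\exp(K'r^2\log R)\,2^me^{-\delta rm/2}+o(1),$$
where $K'$ depends only on $\varepsilon,\delta$. This tends to zero for small $c_2$. The transpose is proved in the same way. ∎

The conclusion of Lemma 4 remains true if $K$ is increased.

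### B.2. Counting patterns of small entries

A *layout* is a family of disjoint row pieces, with union $I$, together with a family of disjoint column pieces, with union $J$. There are at most $(1+2/\delta)^{m+n}=e^{o(s)}$ layouts.

A *model* for a layout is a matrix of the form (3) for which every piece of the layout is $0$-degenerate. Write each $\Psi$ in (5) as a product of two factors with inner dimension $t$. Since $|Z|\ge r/\varepsilon$, a piece requires at most $r^2+tr+t|Z|\le4\varepsilon r|Z|$ parameters. For fixed $A,B$, the entries of a model are therefore polynomials of degree at most two in
$$k=r(m-|I|)+r(n-|J|)+\lceil4\varepsilon r(m+n)\rceil\tag{8}$$
variables. A *level set* is a set $\{\omega:|\Delta'_\omega|\le u\}$, where $\Delta'$ is a model and $u>0$. Models are closed under scaling, so we may always take $u=1$.

Warren's theorem [24], in the form given in [25], says that $x\ge k$ real polynomials of degree at most $D$ in $k$ variables have at most $(8eDx/k)^k$ sign patterns in $\{-1,0,1\}^x$. Apply it to $(\Delta'_\omega)^2-1$. The level sets of one layout then have at most
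$$(32ex/k)^k\tag{9}$$
distinct intersections with any fixed set of $x\ge k$ positions.

**Lemma 5.** *For $\xi,\zeta\in(0,\frac12)$ there are $\delta_2(\xi),\delta_1(\zeta)\in(0,1)$, independent of $\varepsilon,\delta$, with the following property. If $c$ is small enough, then w.h.p., for every layout and each of its level sets $F$:*

*(a) if $|F\setminus(I\times J)|\le\delta_2N$, then $|(\mathcal S\cap F)\setminus(I\times J)|<k+\xi s$;*

*(b) if $k\le\delta_1s$ and $|\mathcal S\cap F|\ge(1-\zeta)s$, then $|F|\ge(1-2\zeta)N$.*

*Proof.* Condition on $A,B$ and fix a layout. It suffices to prove failure probabilities exponentially small in $s$.

(a) We may assume $k\le s$. Let $\delta_2=1/D$ for a large integer $D$. Extend $\mathcal S$ uniformly to a set $\mathcal S^+$ of size $Ds$, which is at most $N$ for small $c$.

If (a) fails, choose an offending set $F_0=F\setminus(I\times J)$ as a function of $\mathcal S$. The conditional mean of $|F_0\cap(\mathcal S^+\setminus\mathcal S)|$ is at most $s$. Hence $|F_0\cap\mathcal S^+|\le3s$ with conditional probability at least $\frac12$.

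Given $\mathcal S^+$, the set $\mathcal S$ is a uniform subset of size $s$. It contains at least $k+\xi s$ elements of a fixed set of size at most $3s$ with probability at most $8^sD^{-k-\xi s}$. By (9), there are at most $(32e)^sD^k$ possible sets $F_0\cap\mathcal S^+$. Thus (a) fails with probability at most $2(256eD^{-\xi})^s$, which is at most $2e^{-s}$ for large $D$.

(b) Now take $|\mathcal S^+|=2s$. An offending $F$ has density less than $1-2\zeta$ outside $\mathcal S$. By Hoeffding's inequality, with conditional probability at least $\frac12$ it contains at most $(1-3\zeta/2)s$ of the added positions. In that case
$$|F\cap\mathcal S|-\tfrac12|F\cap\mathcal S^+|\ge\zeta s/4.$$
Given $\mathcal S^+$, this has probability at most $e^{-\zeta^2s/8}$ for each fixed intersection $F\cap\mathcal S^+$. By (9), there are at most $(64e/\delta_1)^{\delta_1s}$ intersections. For small $\delta_1$, the failure probability is at most $2e^{-\zeta^2s/16}$. ∎

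### B.3. Completing the proof

**Constants.** Given $\nu$, set
$$\zeta=\frac{\alpha^2}3,\qquad\xi=\min\Big\{\zeta,\frac{\nu\delta_1(\zeta)}{80\kappa}\Big\},\qquad\varepsilon=\frac\xi5,\qquad\delta=\min\Big\{\zeta,\frac\nu{12},\frac{\delta_2(\xi)}8\Big\}.$$
Take $K$ from Lemma 4, enlarged so that $K\ge4K_0/\sqrt\xi+4/\sqrt\delta$. With $C$ from Lemma 3, put
$$\tau_0=\tfrac13K^{-2\lceil1/\delta\rceil}\Lambda^{-C},\qquad R=\sqrt{8/\delta}\,/\tau_0.$$
For large $n$ we have $r\log\Lambda\le\max\{3r,\sqrt n\log n\}$. Hence $r\log R\le c_2n$ when $c$ is small.

Assume the conclusions of Lemmas 1, 4 and 5. By Hoeffding's inequality and a union bound over $2^{m+n}$ pairs, we may also assume
$$|\mathcal S\cap(I\times J)|\le\big(|I||J|/N+\xi\big)s\quad\text{for all }I,J.\tag{10}$$

It suffices to prove Theorem 4 with threshold $\tau_0$, since the statement weakens as the threshold decreases. Suppose for a contradiction that $\Delta\in T$ satisfies $\|\Delta\|_F=\sqrt N$ and $\|\Delta_{\mathcal S}\|_F\le\tau_0\sqrt d$, and has more than $\nu N$ entries of modulus at most $\tau_0$. Choose (3) with $B^T\dot B=0$. Its two terms are then orthogonal, so (P4) gives $\|\dot A\|_F\le2\sqrt m$ and $\|\dot B\|_F\le2\sqrt n$.

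**Step 1: choosing a scale.** For $\tau>0$ let
$$F^-=\{\omega:|\Delta_\omega|\le\tau/K\},\qquad F^+=\{\omega:|\Delta_\omega|\le K\tau\}.$$
The sets $F^+\setminus F^-$ are disjoint for the values $\tau=\tau_0K^{2j+1}$, $0\le j<\lceil1/\delta\rceil$. Fix one of these values for which $|F^+\setminus F^-|\le\delta N$. Note that $|F^-|>\nu N$.

**Step 2: locating the small entries.** Form a layout from maximal families of disjoint $\tau$-degenerate row and column pieces. We count the positions of $F^-$ whose column is outside $J$.

- Blocks with $\|\dot B_Q\|_F>R\tau\sqrt\ell$ contain at most $\delta n$ columns, because $R^2\tau^2\ge8/\delta$.
- In each other block, Lemma 4 leaves at most $\delta m$ exceptional rows.
- By maximality, no piece in $Q\setminus J$ is $\tau$-degenerate. Each non-exceptional row therefore has fewer than $\delta\ell$ positions of $F^-$ in $Q\setminus J$.

Each case contributes at most $\delta N$ positions in total. Adding the transposed count gives
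$$|F^-\setminus(I\times J)|\le6\delta N,\qquad\text{and hence}\qquad|I||J|\ge\nu N/2.\tag{11}$$

**Step 3: passing to a model.** On each piece of the layout, replace $\dot B$ or $\dot A$ by its approximation in (5). This changes $\dot B$ by at most $\tau\sqrt n$ and $\dot A$ by at most $\tau\sqrt m$ in Frobenius norm. By (P4) and (P3), the resulting model $\Delta'$ satisfies
$$\|\Delta-\Delta'\|_F\le4\tau\sqrt N,\qquad\|\Delta'_{\mathcal S}\|_F\le(\tau_0+2K_0\tau)\sqrt d\le4K_0\tau\sqrt s.$$
Let $F=\{\omega:|\Delta'_\omega|\le4K_0\tau/\sqrt\xi\}$. Markov's inequality and the choice of $K$ give
$$|\mathcal S\setminus F|\le\xi s,\qquad|F\setminus F^+|\le\delta N.\tag{12}$$
Together with Step 1 and (11), this shows that $|F\setminus(I\times J)|\le8\delta N\le\delta_2N$.

**Step 4: the layout covers almost everything.** Put $u_1=1-|I|/m$, $u_2=1-|J|/n$ and $w=m/(m+n)$. For small $c$, (8) gives
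$$k/s\le wu_1+(1-w)u_2+\xi.\tag{13}$$
By (10) and (12),
$$|(\mathcal S\cap F)\setminus(I\times J)|/s\ge u_1+u_2-u_1u_2-2\xi.$$
Lemma 5(a) therefore implies
$$\begin{aligned}4\xi&>u_1+u_2-u_1u_2-wu_1-(1-w)u_2\\&=(1-w)u_1(1-u_2)+wu_2(1-u_1)\\&\ge\frac{\nu(u_1+u_2)}{4\kappa}.\end{aligned}$$
The last line uses $w,1-w\ge1/(2\kappa)$ and, from (11), $1-u_1,1-u_2\ge\nu/2$. Thus $u_1+u_2\le\delta_1/5$, and (13) gives $k\le\delta_1s$.

**Step 5: the contradiction.** By (12) and Lemma 5(b), $|F|\ge(1-2\zeta)N$. Using (12) again, $|F^+|\ge(1-3\zeta)N=(1-\alpha^2)N$. Lemma 3 now gives
$$1\le\Lambda^C(K\tau+\tau_0)\le2\Lambda^CK^{2\lceil1/\delta\rceil}\tau_0=\tfrac23,$$
which is impossible. ∎

## APPENDIX C. PROOF OF THEOREM 3

Let $\eta\in(0,\frac12)$. We prove the bounds with failure probability at most an absolute multiple of $\eta$, which suffices after rescaling $\eta$. Write $x\lesssim y$ for $x\le K\Lambda^Cy$, where $K$ depends only on $\kappa,\eta$. Take $c$ small enough that $2d\le N/2$.

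For a position $\omega=(i,j)$, let $v_\omega=\sqrt N\,\mathcal P_T(e_ie_j^T)$, viewed as a vector in the $d$-dimensional space $T$. Then
$$\frac1N\sum_\omega v_\omega v_\omega^T=I.$$
For a set $\mathcal S$ put $G(\mathcal S)=\sum_{\omega\in\mathcal S}v_\omega v_\omega^T=NH$. Order all positions uniformly at random, let $\mathcal S^{(k)}$ consist of the first $k$, and write $G_k=G(\mathcal S^{(k)})$.

Steps 1–4 treat $s=d+h$ with $0\le h\le d$. In this range the theorem says that $\lambda_{\min}(G_s)$ has order $(h+1)^2/d$ and $\operatorname{tr}G_s^{-1}$ has order $d/(h+1)$.

**Good sets.** Take $\nu=\min\{1/16,\eta\delta_0/8\}$ and the corresponding $\tau\le1$ from Theorem 4. Call a set *good* if it satisfies the conclusion of that theorem. Supersets of good sets are good, and $\mathcal S^{(d-1)}$ is good w.h.p.

Let $\mathcal S$ be good with $|\mathcal S|\le2d$. Let $\lambda_j$ be the eigenvalues of $G=G(\mathcal S)$, and let $f\ge0$. For $\omega$ uniform outside $\mathcal S$, we claim that
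$$\mathbb P\Big(v_\omega^Tf(G)v_\omega\ge\frac{\tau^2}2\sum_{\lambda_j\le\tau^2d}f(\lambda_j)\Big)\ge1-4\nu.\tag{14}$$
Indeed, each unit eigenvector $\Delta_j$ with $\lambda_j\le\tau^2d$ satisfies $|\langle v_\omega,\Delta_j\rangle|\le\tau$ with probability at most $2\nu$. By Markov's inequality, the eigenvectors for which this happens carry more than half of the weight in (14) with probability at most $4\nu$.

**A resolvent identity.** For any $\mathcal S$, let $\Gamma$ be the Gram matrix of $(v_\omega)_{\omega\in\mathcal S}$. For $\lambda>0$ and $\omega\in\mathcal S$, put
$$q_\omega=v_\omega^T\big(G(\mathcal S\setminus\{\omega\})+\lambda I\big)^{-1}v_\omega,\qquad g_\omega=\operatorname{tr}\big(G(\mathcal S\setminus\{\omega\})+\lambda I\big)^{-1}.$$
The Schur complement formula gives
$$\big[(\Gamma+\lambda I)^{-1}\big]_{\omega\omega}=\frac1{\lambda(1+q_\omega)}.\tag{15}$$
We will use that each sampled position, conditional on the others, is uniform on their complement.

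**Step 1: the resolvent at $s=d$.** We show that there is a deterministic $L$, with $3/\tau^2\le L\lesssim1$, such that for each fixed $\lambda\in(0,d]$, with probability at least $1-\eta$,
$$g:=\operatorname{tr}(G_d+\lambda I)^{-1}\le L\sqrt{d/\lambda}.\tag{16}$$

Let $\mathcal S=\mathcal S^{(d)}$. Eigenvalues above $\tau^2d$ contribute at most $\tau^{-2}$ to $g_\omega$. By (14) and Theorem 4, each sampled position therefore satisfies
$$1+q_\omega\ge\tau^2g_\omega/2\ge\tau^2g/2,\tag{17}$$
except with probability $4\nu+o(1)$. Let $E$ be the set of positions violating (17). By Markov's inequality, with probability at least $1-\eta$ we have both $|E|\le\delta_0d$ and the conclusion of Lemma 2.

For $W$ supported on $\mathcal S$, the quadratic form of $\Gamma$ equals $N\|\mathcal P_TW\|_F^2$. Lemma 2 thus reads
$$I\preceq L_0(P+\Gamma/d),\qquad L_0=\Lambda^C,$$
where $P$ is the coordinate projection onto $\mathcal S\setminus E$. Take the trace against $(\Gamma+\lambda I)^{-1}$. The matrices $\Gamma$ and $G_d$ have the same spectrum, so (15) and (17) give
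$$g\le L_0\Big(\frac{2d}{\lambda\tau^2g}+1\Big).$$
Hence $g\le L_0+\tau^{-1}\sqrt{2L_0d/\lambda}$, which proves (16).

Taking $\lambda=1/(4L^2d)$ and using $g\ge1/(\lambda_{\min}(G_d)+\lambda)$, we obtain
$$\lambda_{\min}(G_d)\ge\frac1{4L^2d}.\tag{18}$$

**Step 2: adding $h$ observations.** Let $1\le h\le d$, and set
$$\lambda=\frac1d\Big(\frac{h\tau^2}{1088L}\Big)^2,\qquad\varphi=L\sqrt{d/\lambda},\qquad x=\frac{\tau^2}{136\varphi}.$$
Then $\lambda\le\tau^2d/2$, $\varphi\ge3/\tau^2$ and $hx/4=2\lambda$. Define $y_k<\lambda_{\min}(G_k)$ by
$$\operatorname{tr}(G_k-y_kI)^{-1}=\varphi.$$
The sequence $y_k$ is nondecreasing, and (16) gives $y_d\ge-\lambda$.

Suppose that $d\le k<d+h$, that $\mathcal S^{(k)}$ is good, and that $y_k\le\tau^2d/2$. Put $R=(G_k-y_kI)^{-1}$. By Cauchy–Schwarz, $\operatorname{tr}R^2\ge\varphi^2/d$. Eigenvalues of $G_k$ above $\tau^2d$ contribute at most $4/(\tau^4d)\le\frac12\operatorname{tr}R^2$ to this trace.

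Let $v$ be the next sampled vector. The conditional mean of $v^TRv$ is at most $2\varphi$. By (14) and Markov's inequality, with conditional probability at least $\frac12$,
$$v^TR^2v\ge\frac{\tau^2}4\operatorname{tr}R^2\qquad\text{and}\qquad v^TRv\le8\varphi.\tag{19}$$

Since $x\|R\|\le x\varphi\le\frac12$, the matrix $R_x=(G_k-(y_k+x)I)^{-1}$ satisfies $R\preceq R_x\preceq2R$. It commutes with $R$, and $R_x-R=xRR_x$. Under (19), the Sherman–Morrison formula gives
$$\begin{aligned}\operatorname{tr}\big(G_{k+1}-(y_k+x)I\big)^{-1}&=\operatorname{tr}R_x-\frac{v^TR_x^2v}{1+v^TR_xv}\\&\le\varphi+\Big(2x-\frac{\tau^2}{4(1+16\varphi)}\Big)\operatorname{tr}R^2\le\varphi.\end{aligned}$$
Thus $y_{k+1}\ge y_k+x$.

Call step $k$ successful if this increase occurs, or if $\mathcal S^{(k)}$ is not good, or if $y_k>\tau^2d/2$. Each step is successful with conditional probability at least $\frac12$. So at least $h/4$ of the $h$ steps are successful, except with probability $e^{-h/8}$. If also $\mathcal S^{(d)}$ is good and (16) holds, then
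$$\lambda_{\min}(G_{d+h})>y_{d+h}\ge\min\{\tau^2d/2,\ -\lambda+hx/4\}=\lambda.$$

Use this bound when $h\ge8\log(1/\eta)$, and use (18) with monotonicity otherwise. For each $0\le h\le d$, except with probability $O(\eta)$,
$$\lambda_{\min}(G_s)\gtrsim(h+1)^2/d.\tag{20}$$

**Step 3: the trace of the inverse.** Fix $\mu\in(0,d]$. Since $G_s\succeq G_d$, (16) shows that, except with probability $\eta$,
$$\lambda_{\min}(G_s)\ge\mu\quad\Longrightarrow\quad\operatorname{tr}G_s^{-1}\le2\operatorname{tr}(G_s+\mu I)^{-1}\le2L\sqrt{d/\mu}.\tag{21}$$
Taking for $\mu$ the deterministic lower bound in (20) gives $\operatorname{tr}G_s^{-1}\lesssim d/(h+1)$.

For the reverse bound, now put $\varphi=\eta d/(8(h+1))$, $\lambda=1/\varphi$ and $\mathcal S=\mathcal S^{(s)}$. Each ratio $q_\omega/g_\omega$ has mean at most $2$. With probability at least $1-\eta$, the average of these ratios over $\mathcal S$ is at most $2/\eta$.

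Suppose on this event that $\operatorname{tr}G_s^{-1}\le\varphi$. Interlacing gives $g_\omega\le\varphi+1/\lambda=2\varphi$. The average of $q_\omega$ is therefore at most $4\varphi/\eta=d/(2(h+1))$. The spectrum of $\Gamma$ consists of that of $G_s$ together with $h$ zeros. By (15) and Jensen's inequality,
$$h+1\ge h+\lambda\operatorname{tr}(G_s+\lambda I)^{-1}=\sum_{\omega\in\mathcal S}\frac1{1+q_\omega}\ge\frac{d+h}{1+d/(2(h+1))}.$$
This forces $d\le2$, which is false. Thus, with probability at least $1-\eta$,
$$\operatorname{tr}G_s^{-1}>\frac{\eta d}{8(h+1)}.\tag{22}$$

**Step 4: the upper bound on $\sigma$.** Let $\mu=(17L(h+1)/\eta)^2/d$. If $\mu\le d$, then (21) and (22) force $\lambda_{\min}(G_s)<\mu$. If $\mu>d$, then (22) gives
$$\lambda_{\min}(G_s)\le\frac d{\operatorname{tr}G_s^{-1}}\le\frac{8(h+1)}\eta\le\frac{16\mu}\eta.$$
In both cases $\lambda_{\min}(G_s)\lesssim(h+1)^2/d$. This proves the theorem for $s\le2d$.

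**Step 5: more than $2d$ observations.** The first $s$ positions contain $\lfloor s/(2d)\rfloor\ge s/(4d)$ disjoint batches of size $2d$, each uniformly distributed. By (20) and Markov's inequality, except with probability $O(\eta)$, at least half of the batches have least eigenvalue $\gtrsim d$. Summing over the batches gives $\lambda_{\min}(G_s)\gtrsim s$, and hence $\operatorname{tr}G_s^{-1}\lesssim d/s$.

Conversely, $\mathbb E\operatorname{tr}G_s=sd$. With probability at least $1-\eta$, therefore,
$$\lambda_{\min}(G_s)\le\frac{\operatorname{tr}G_s}d\le\frac s\eta,\qquad\operatorname{tr}G_s^{-1}\ge\frac{d^2}{\operatorname{tr}G_s}\ge\frac{\eta d}s.$$
For $s>2d$, both $(\sqrt s-\sqrt{d-1})^2$ and $s-d+1$ are within absolute constant factors of $s$. Since $G_s=NH$, the proof is complete. ∎
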